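# Holes in the Dual Solution Set of a Linear Vector Optimization Problem

Claude

*Autonomous unpublished manuscript*

We determine the possible homotopy types of the set of optimal multiplier matrices for the set-valued dual of Hamel, Heyde, Löhne, Tammer and Winkler. The primal problem is assumed to be solvable, and the ordering cone to be closed, convex, pointed and semialgebraic with nonempty interior. The dual solution set is then always 2-connected, and it is contractible for at most two objectives. For three or more objectives, every finite 2-connected complex occurs up to homotopy equivalence. An explicit problem with a three-dimensional hole is given.

*Keywords:* Linear vector optimization, set-valued duality, Lagrange multipliers, homotopy type

*Mathematics Subject Classification:* 90C29, 90C46, 90C05, 55P15

## 1. Introduction

The optimal multipliers of a scalar linear program form a convex polyhedron. With several objectives one cannot expect solution sets to be convex, and one asks whether they are connected or contractible. For efficient sets of convex problems this is a classical subject; see Peleg [16] and Luc [15] for contractibility, and Luan [14] for connectedness in generalized linear problems.

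On the dual side the multipliers are matrices. Isermann's dual [12] assigns a vector to each of them and may fail for the right-hand side $b=0$. Hamel, Heyde, Löhne, Tammer and Winkler [8] removed this defect by keeping all efficient values of the Lagrangean, which makes the dual cost function set-valued. Other gap-free duals carry a weight vector as an explicit variable; compare Heyde/Löhne [10] and Boţ/Grad/Wanka [3]. The comparison in [3] concerns the images of the various duals. We know of no study of the shape of the set of optimal matrices.

In this note we ask which homotopy types this set can have. For solvable problems and semialgebraic ordering cones with interior points, the answer is: exactly those of the finite 2-connected complexes. Thus every loop and every 2-sphere of dual solutions can be contracted through dual solutions, while from three objectives on nothing more is true in general. The holes are due to the set-valued cost function, since for $b\ne0$ the solution set of the vector-valued dual turns out to be contractible.

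## 2. Basic notation and results

### 2.1. Basic notation

For a pointed convex cone $K\subset\mathbb R^p$, let $K^*$ be its dual cone, and let $\operatorname{Eff}[Q;K]$ be the set of $y\in Q$ with $(y-K)\cap Q=\{y\}$. We write $z_+$ for the componentwise positive part of a vector. The symbol $\lesssim$ means $\le$ up to a factor depending only on the problem data.

A nonempty space is *$q$-connected* if every map into it from a sphere of dimension at most $q$ is null-homotopic. We write $\simeq$ for homotopy equivalence and use three facts from topology.

**(T1)** *A semialgebraic set $S\subset\mathbb R^d$ has the homotopy type of a finite complex, and it has an open neighbourhood $O$ such that the inclusion $S\subset O$ is a homotopy equivalence.*

Indeed, identify $\mathbb R^d$ semialgebraically with an open ball. Triangulate the closed ball so that $S$ is a union of open simplices ([2], Theorem 9.2.1). Their barycentres span a subcomplex of the barycentric subdivision. Its open star $O$ contains $S$, and the usual linear deformation of $O$ onto the subcomplex keeps $S$ inside $S$.

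**(T2)** *A proper continuous surjection between locally compact semialgebraic sets is a homotopy equivalence if its fibres are semialgebraic and contractible.*

This is a special case of Smale's theorem [17].

**(T3)** *Let $X\to B$ and $X'\to B'$ be surjections with local sections, joined by maps $X\to X'$ and $B\to B'$ in a commutative square. Let $X_j$ and $X_j'$ be the $(j+1)$-fold fibre products over $B$ and $B'$. Suppose that $X_j\to X'_j$ is a homotopy equivalence for $j\le q$ and is surjective on path components for $j=q+1$. If $B'$ is contractible, then $B$ is $q$-connected.*

The realizations of $X_\bullet$ and $X'_\bullet$ are weakly equivalent to $B$ and $B'$ by [6], Proposition 4.10. The map between them is $(q+1)$-connected by [7], Lemma 2.4.

### 2.2. Linear vector optimization

Let $C\in\mathbb R^{p\times n}$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\mathcal X=\{x\in\mathbb R^n_+:Ax=b\}$. The primal problem is to find
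$$\operatorname{Eff}[C(\mathcal X);K].\tag{P}$$

**Standing assumptions:**

- $K\subset\mathbb R^p$ is a closed convex pointed cone.
- $K$ is semialgebraic and has nonempty interior; we fix $k\in\operatorname{int}K$.
- $\operatorname{Eff}[C(\mathcal X);K]\neq\emptyset$.

The orthant, other polyhedral ordering cones with interior points, and the Lorentz cone are covered.

For $U\in\mathbb R^{m\times p}$ put
$$L(x,U)=Cx+U^T(b-Ax),\qquad G(U)=\operatorname{Eff}[L(\mathbb R^n_+,U);K].$$
The matrix $U$ is *dual admissible* if $G(U)\ne\emptyset$, or equivalently if $(C-U^TA)\mathbb R^n_+\cap-K=\{0\}$. Let $\mathcal U$ be the set of these matrices. The dual problem of [8] is to find
$$\operatorname{Eff}[G(\mathcal U);-K].\tag{D}$$
Theorem 3.14 of [8] states that
$$\operatorname{Eff}[C(\mathcal X);K]=\operatorname{Eff}[G(\mathcal U);-K]=C(\mathcal X)\cap G(\mathcal U).\tag{1}$$
We also use Lemma 2.2 (i) of [8]: if a polyhedron meets $-K$ exactly in $0$, then some $\gamma\in\operatorname{int}K^*$ is nonnegative on it.

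The set of *weights*
$$\Omega=\{\gamma\in\operatorname{int}K^*:\ k^T\gamma=1,\ A^Tv\le C^T\gamma\text{ for some }v\}$$
is nonempty, bounded, convex and locally compact. For $\gamma\in\operatorname{cl}\Omega$ let
$$\varphi(\gamma)=\min_{x\in\mathcal X}\gamma^TCx,\qquad V(\gamma)=\{v:\ A^Tv\le C^T\gamma,\ b^Tv=\varphi(\gamma)\}.$$
The minimum is attained at a vertex of $\mathcal X$, so $\varphi$ is concave, piecewise affine and Lipschitz. The set $V(\gamma)$ is the nonempty solution set of the scalar dual problem. Hoffman's error bound [11] gives
$$\operatorname{dist}(v,V(\gamma))\lesssim\|(A^Tv-C^T\gamma)_+\|+(\varphi(\gamma)-b^Tv)_+.\tag{2}$$
In particular, $V$ is Lipschitz for the Hausdorff distance, and $\operatorname{dist}(0,V(\gamma))\lesssim1$.

Put $\beta=b/\|b\|^2$, with $\beta=0$ if $b=0$, and define the linear map
$$\Lambda(v,u)=vk^T+\beta\,(u-(b^Tv)k)^T.$$
Suppose that $\gamma\in\Omega$ and $\gamma^Tu=b^Tv$, and that $u=0$ in case $b=0$. Then
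$$\Lambda(v,u)\gamma=v,\qquad\Lambda(v,u)^Tb=u.\tag{3}$$
This is an explicit form of [8], Lemma 3.8.

### 2.3. Interpolation lemma

For $u\in\mathbb R^p$ let $g_u(\gamma)=\varphi(\gamma)-\gamma^Tu$. The following lemma says that scalar dual solutions at three weights can be interpolated by one matrix about as well as their values are interpolated by $u$. The constant stays bounded when the weights become collinear. This uniformity is the source of 2-connectedness.

**Lemma 2.1.** *Let $b\ne0$. There is $M>0$ such that, for every $u\in\mathbb R^p$ and every set $\Gamma\subset\Omega$ of at most three weights, some matrix $U$ satisfies*
$$U^Tb=u,\qquad\|U\|\le M(1+\|u\|),\qquad\operatorname{dist}(U\gamma,V(\gamma))\le M|g_u(\gamma)|\quad(\gamma\in\Gamma).\tag{4}$$
*If $p\le2$ or $m=1$, one can take $\Gamma=\Omega$.*

**Proof.** It suffices to obtain the two inequalities. Indeed, replacing $U$ by $U+\beta(u-U^Tb)^T$ gives the equation. It changes $U\gamma$ by $\beta(\gamma^Tu-b^TU\gamma)$, and
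$$|\gamma^Tu-b^TU\gamma|\le|g_u(\gamma)|+\|b\|\operatorname{dist}(U\gamma,V(\gamma)).$$

(i) Let $\Gamma=\{\gamma_0,\gamma_1,\gamma_2\}$, where $d=\|\gamma_1-\gamma_2\|$ is the largest of the three distances. If $d=0$, take $U=vk^T$ with the shortest $v\in V(\gamma_0)$. Otherwise the orthogonal projection $\gamma'=\lambda_1\gamma_1+\lambda_2\gamma_2$ of $\gamma_0$ onto the line through $\gamma_1,\gamma_2$ is a convex combination. Put
$$h=\|\gamma_0-\gamma'\|,\qquad\rho=1+\|u\|,\qquad e_i=|g_u(\gamma_i)|.$$

Choose $v_i\in V(\gamma_i)$ for $i=1,2$, with $\|v_1\|\lesssim1$ and $\|v_1-v_2\|\lesssim d$. The vector $v'=\lambda_1v_1+\lambda_2v_2$ satisfies $A^Tv'\le C^T\gamma'$, and it misses the optimal value by
$$\Delta=\varphi(\gamma')-\lambda_1\varphi(\gamma_1)-\lambda_2\varphi(\gamma_2)\ge0.$$
By (2), there is $z$ with $\|z\|\lesssim1$ and $v'+\Delta z\in V(\gamma')$. Choose $v_0\in V(\gamma_0)$ with $\|v_0-v'-\Delta z\|\lesssim h$.

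Since $\varphi$ is Lipschitz, $\Delta\lesssim\lambda_1\lambda_2d$. Moreover, $\Delta$ does not change if $\varphi$ is replaced by $g_u$, whose Lipschitz constant is at most $c\rho$ for a fixed $c$. Hence
$$\Delta=\kappa(\lambda_1e_1+\lambda_2e_2+e_0+c\rho h)$$
with $\kappa\in[0,1]$, where we take $\kappa=0$ if $\Delta=0$. These two statements give $\kappa e_1,\kappa e_2\lesssim d$. Define
$$w_0=v_0-\kappa e_0z,\qquad w_i=v_i+\kappa e_iz\quad(i=1,2).$$
Then $\operatorname{dist}(w_i,V(\gamma_i))\lesssim e_i$, $\|w_1\|\lesssim1$ and $\|w_1-w_2\|\lesssim d$. Also
$$\|w_0-\lambda_1w_1-\lambda_2w_2\|=\|v_0-v'-\Delta z+\kappa c\rho hz\|\lesssim\rho h.$$
Thus there is an affine map on the hyperplane $k^T\gamma=1$ which sends $\gamma_i$ to $w_i$ and has Lipschitz constant $\lesssim\rho$. Its linear extension is the required matrix.

(ii) For $m=1$ take $U=u^T/b$. If $\Omega$ is a point, (i) applies. It remains to treat $p=2$, with $\operatorname{cl}\Omega$ a nondegenerate segment.

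Choose $v(\gamma)\in V(\gamma)$ at the endpoints and at the breakpoints of $\varphi$, and interpolate linearly. This gives a selection of $V$. Extend $v$ and $\varphi$ to the whole line $k^T\gamma=1$ by continuing their end pieces, and subtract $\operatorname{dist}(\gamma,\Omega)^2$ from the extension of $\varphi$. For large $M$, the functions $M\varphi\pm v_j$ are concave for every coordinate $j$. (Thus $M\varphi$ controls $v_j$ in the manner of [18].)

If $\max g_u>0$, then $g_u$ has exactly two zeros. Let $w$ be the affine map agreeing with $v$ at these points. The concave functions $Mg_u\pm(v_j-w_j)$ vanish at both zeros. They are therefore nonnegative between the zeros and nonpositive elsewhere, which gives
$$|v_j-w_j|\le M|g_u|.$$
If $\max g_u\le0$, apply this to $u-tk$ with $t\downarrow-\max g_u$ and pass to a convergent subsequence. We obtain $|v_j-w_j|\le M|g_u-\max g_u|\le M|g_u|$. Evaluation at the endpoints of $\operatorname{cl}\Omega$ gives the norm bound. □

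## 3. Topology of the dual solution set

### 3.1. Definitions and basic results

**Definition 3.1.** The *dual solution set* is
$$\mathcal S=\{U\in\mathcal U:\ G(U)\cap\operatorname{Eff}[G(\mathcal U);-K]\ne\emptyset\}.$$
We also put $\mathcal S_{\rm vec}=\{U\in\mathcal U:\ U^Tb\in C(\mathcal X)\}$.

Both sets are semialgebraic. For $b\ne0$, the set $\mathcal S_{\rm vec}$ is the solution set of the vector-valued dual $\operatorname{Eff}[\mathcal U^Tb;-K]$; see (1) and [8], Remark 3.3. For $b=0$ we have $\mathcal S=\mathcal S_{\rm vec}=\mathcal U$, because $0\in G(U)\cap C(\mathcal X)$ for every $U\in\mathcal U$.

**Proposition 3.2.** *We have*
$$\mathcal U=\{U:\ A^TU\gamma\le C^T\gamma\text{ for some }\gamma\in\Omega\},\qquad\mathcal S=\{U:\ U\gamma\in V(\gamma)\text{ for some }\gamma\in\Omega\}.$$

**Proof.** The first formula follows by separating $(C-U^TA)\mathbb R^n_+$ from $-K$; it is Lemma 2 of [3].

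By (1), $U\in\mathcal S$ if and only if $Cx\in G(U)$ for some $x\in\mathcal X$. In that case, separation gives a normalized $\gamma\in\operatorname{int}K^*$ with $\gamma^TL(x',U)\ge\gamma^TCx$ for all $x'\ge0$. Hence $A^TU\gamma\le C^T\gamma$ and $b^TU\gamma\ge\gamma^TCx$, so $U\gamma\in V(\gamma)$.

Conversely, let $U\gamma\in V(\gamma)$, and let $x\in\mathcal X$ attain $\varphi(\gamma)$. Then $Cx=L(x,U)$ minimizes $\gamma$ on $L(\mathbb R^n_+,U)$ and is therefore efficient in that set. □

**Remark 3.3.** Geometrically, $\mathcal S$ is a space of flats, the graphs of the maps $\gamma\mapsto U\gamma$, which meet the graph of $V$ somewhere. The topology of spaces of flats meeting *every* member of a family of convex sets has been studied in transversal theory; compare [5] and [13]. Here we deal with a union of incidence conditions.

**Proposition 3.4.** *The sets $\mathcal S_{\rm vec}$ and $\mathcal U$ are contractible.*

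**Proof.** Since $\mathcal U$ does not depend on $b$ and equals $\mathcal S_{\rm vec}$ for $b=0$, it suffices to treat $\mathcal S_{\rm vec}$. It is the projection of
$$E=\{(U,\gamma):\ \gamma\in\Omega,\ A^TU\gamma\le C^T\gamma,\ U^Tb\in C(\mathcal X)\}.$$
The fibre of $E$ over $\gamma$ is convex. By (3), it contains $\Lambda(v,Cx)$, where $v$ is the shortest element of $V(\gamma)$ and $x$ is an optimal vertex of $\mathcal X$. These matrices are uniformly bounded. By (T2), $E\cap\{\|U\|\le R\}\simeq\Omega$ for all large $R$.

Let $Z\subset\mathcal S_{\rm vec}$ be compact. We construct continuous maps $U\mapsto(\tilde U,\tilde\gamma)$ from $Z$ to $E$ with $\tilde U$ uniformly as close to $U$ as we wish. The inclusion of $Z$ into any neighbourhood of $\mathcal S_{\rm vec}$ is then null-homotopic, and (T1) finishes the proof.

Let $d(\gamma)$ be the distance from $\gamma$ to the complement of $K^*$. This function is positive, bounded and concave on $\Omega$. For $\eta>0$, the condition
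$$\|(A^TU\gamma-C^T\gamma)_+\|<\eta\,d(\gamma)$$
is open in $U$ and convex in $\gamma$. A partition of unity gives a continuous choice $\gamma=\gamma(U)\in\Omega$ satisfying it on $Z$. With $u=U^Tb$, $d=d(\gamma)$ and an optimal vertex $x$, we obtain
$$\gamma^Tu-\varphi(\gamma)=x^T(A^TU\gamma-C^T\gamma)\lesssim\eta d.$$

Next we perturb in the manner of Brøndsted and Rockafellar [4]. Let $\tilde u$ minimize $\gamma^Ty+\frac d2\|y-u\|^2$ over $y\in C(\mathcal X)$. It depends continuously on $U$, and comparison with $y=u$ gives $\|\tilde u-u\|\lesssim\sqrt\eta$. The functional $\gamma+d(\tilde u-u)$ is minimized on $C(\mathcal X)$ at $\tilde u$. For small $\eta$ it belongs to $\operatorname{int}K^*$, and its normalization $\tilde\gamma\in\Omega$ satisfies $\|\tilde\gamma-\gamma\|\lesssim\sqrt\eta$.

Let $\tilde v$ be the point of $V(\tilde\gamma)$ nearest to $U\tilde\gamma$. We have $b^TU\tilde\gamma=\tilde\gamma^Tu\ge\varphi(\tilde\gamma)$, so (2) shows that $\tilde v-U\tilde\gamma\to0$ uniformly on $Z$ as $\eta\to0$. By (3), the matrix
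$$\tilde U=U+\Lambda(\tilde v-U\tilde\gamma,\ \tilde u-u)$$
has the required properties. (If $b=0$, then $u=0$ and $\varphi=0$, whence $\tilde u=0$.) □

### 3.2. Connectedness

**Theorem 3.5.** *Under the standing assumptions, $\mathcal S$ is 2-connected. It is contractible if $p\le2$, if $m=1$, or if $b=0$.*

The set $\mathcal S$ need not be locally closed (see Section 4.1). We therefore work with open approximations, which we compare with their images under $U\mapsto U^Tb$.

**Proof.** The case $b=0$ is contained in Proposition 3.4. Let $b\ne0$, and suppose that (4) can be satisfied for all sets of at most $q+1$ weights. We show that $\mathcal S$ is $q$-connected. By Lemma 2.1, this proves the theorem.

Take $O\supset\mathcal S$ as in (T1) and a compact set $Z\subset\mathcal S$. It suffices to find a $q$-connected set $\mathcal N$ with $Z\subset\mathcal N\subset O$.

(i) *Construction.* Write $u=s+tk$ with $s\perp k$, so that $g_u=g_s-t$. Choose $R$ with $\|s\|<R$ for all $u\in Z^Tb$. The vectors $u$ with $\|s\|<R$ and $|g_u(\gamma)|\le1$ for some $\gamma\in\Omega$ form a bounded set. Choose $R'$ larger than $M(1+\|u\|)$ for all these vectors, and larger than $\|U\|$ for all $U\in Z$.

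On the compact set $\{U\notin O:\|U\|\le R'\}$, the function $\operatorname{dist}(U\gamma,V(\gamma))$ is positive for every $\gamma\in\Omega$. Hence there is a continuous $\varepsilon:\Omega\to(0,1]$ such that
$$\|U\|\le R',\quad\operatorname{dist}(U\gamma,V(\gamma))<M\varepsilon(\gamma)\quad\Longrightarrow\quad U\in O.$$

Call $\gamma$ *high* for $s$ if $\sup_\Omega g_s<g_s(\gamma)+\varepsilon(\gamma)$. Define the open intervals
$$I_s(\gamma)=\begin{cases}(g_s(\gamma)-\varepsilon(\gamma),\ g_s(\gamma)+\varepsilon(\gamma))&\text{if $\gamma$ is high for $s$},\\(g_s(\gamma)-\varepsilon(\gamma),\ g_s(\gamma))&\text{otherwise},\end{cases}$$
and the sets
$$\Theta=\{(s+tk,\gamma):\ \|s\|<R,\ \gamma\in\Omega,\ t\in I_s(\gamma)\},$$
$$\Xi=\{(U,\gamma):\ (U^Tb,\gamma)\in\Theta,\ \|U\|<R',\ \operatorname{dist}(U\gamma,V(\gamma))<M\varepsilon(\gamma)\}.$$
They are open in $\mathbb R^p\times\Omega$ and $\mathbb R^{m\times p}\times\Omega$, respectively. Let $\mathcal N'$ and $\mathcal N$ be their projections to the first factor. Both projections have local sections, and $\mathcal N\subset O$.

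Let $U\in Z$, $u=U^Tb$ and $U\gamma\in V(\gamma)$, so that $g_u(\gamma)=0$. If $\sup g_u=0$, then $\gamma$ is high and $(U,\gamma)\in\Xi$. Otherwise concavity gives weights $\gamma'$ arbitrarily near $\gamma$ with $g_u(\gamma')>0$, and then $(U,\gamma')\in\Xi$. Thus $Z\subset\mathcal N$.

Each interval $I_s(\gamma)$ contains the number $g_s(\gamma)-\varepsilon(\gamma)/2$, which is continuous in $(s,\gamma)$. Consequently $\Theta$ is path connected, and $\bigcup_\gamma I_s(\gamma)$ is an interval for every $s$. It follows that $\mathcal N'$ deforms onto the graph of a continuous function on the ball $\|s\|<R$. So $\mathcal N'$ is contractible.

(ii) *The fibre products for $j\le q$.* Let $\Xi_j$ consist of all $(U,\gamma_0,\dots,\gamma_j)$ with $(U,\gamma_i)\in\Xi$ for each $i$, and define $\Theta_j$ likewise. The map $\Xi_j\to\Theta_j$ has convex fibres, and for $j\le q$ these are nonempty by (4). Local sections are given by $u'\mapsto U+\beta(u'-u)^T$. A partition of unity yields a global section, so the map is a homotopy equivalence.

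(iii) *Every $\Theta_j$ is path connected.* Take a point $(s+tk,\gamma_0,\dots,\gamma_j)$ of $\Theta_j$. We keep $s$ fixed, write $g=g_s$, and move the weights until they coincide. This suffices because $\Theta$ is path connected.

Let $\gamma^*$ maximize $g$ on $Q=\operatorname{conv}\{\gamma_0,\dots,\gamma_j\}$. Choose $\delta>0$ smaller than $\min_Q\varepsilon$, and smaller than $g(\gamma_i)-t$ for each $\gamma_i$ which is not high. Note that
$$[g(\gamma_i)-\delta,\ \sup g]\subset I_s(\gamma_i)\quad\text{if $\gamma_i$ is high}.\tag{5}$$

First move $t$ monotonically to $g(\gamma^*)-\delta$. The high weights stay where they are, which is permitted by (5). If there are other weights, then $t$ increases. Each of them waits until $t=g(\gamma_i)-\delta$, and then travels along the segment to $\gamma^*$ so that its $g$-value is $t+\delta$. This motion is continuous because $g$ increases strictly along the segment until it reaches its maximum. Any remaining part of the segment is traversed afterwards, with $t$ fixed.

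Now let a point $\gamma$ travel along segments from $\gamma^*$ to the high weights, visiting them in order of decreasing $g$-value. Keep $t=g(\gamma)-\delta$, and let $\gamma$ carry along all weights which started at $\gamma^*$ or have been visited. By concavity, $g(\gamma)\ge g(\gamma_i)$ for every weight not yet visited. Hence (5) shows that we stay in $\Theta_j$. At the end all weights coincide.

Since $\Xi_{q+1}\ne\emptyset$, fact (T3) applies, and $\mathcal N$ is $q$-connected. □

### 3.3. Realization of homotopy types

We now show that Theorem 3.5 states the only restriction.

**Theorem 3.6.** *Let $p\ge3$, let $K$ satisfy the standing assumptions, and let $Y$ be a finite 2-connected complex. There are data $A,b,C$ for which* (P) *is solvable and $\mathcal S\simeq Y$.*

First we describe $Y$ by sets of four elements. The lemma is assembled from standard facts on shellings and collapses; see [1] and [19].

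**Lemma 3.7.** *There are $N\ge4$ and simplicial complexes $F_1\subset F_0$ on $\{1,\dots,N\}$ with $|F_0|/|F_1|\simeq Y$ and the following property. For $\nu=0,1$, a set belongs to $F_\nu$ if and only if all its four-element subsets do.*

**Proof.** Call a simplicial complex *good* if it can be built from a vertex by two kinds of steps: elementary expansions (inverses of elementary collapses), and additions of a simplex of dimension at least three whose boundary is present.

Let $\Sigma$ be an iterated barycentric subdivision of the boundary of a $d$-simplex. The cone over $\Sigma$ arises from $\Sigma$ by expansions and the addition of one $d$-simplex. Indeed, $\Sigma$ is shellable, so removing its last facet leaves a collapsible complex $\Sigma'$. The cone over $\Sigma'$ collapses onto $\Sigma'$, and only the cone over the last facet is missing.

Up to homotopy, $Y$ has one vertex and finitely many other cells, all of dimension at least three ([9], Proposition 4C.1). We attach these cells one at a time. By simplicial approximation, we may take each attaching map to be a simplicial map $f:\Sigma\to Y'$ into the complex already built. Add the simplices $\sigma\cup f(\sigma)$, $\sigma\in\Sigma$, with their faces. The result collapses onto $Y'$, since each maximal simplex containing a vertex $v$ of $\Sigma$ also contains $f(v)$. In it, the inclusion of $\Sigma$ is homotopic to $f$. Now add the cone over $\Sigma$. In this way we may assume that $Y$ is good.

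Barycentric subdivision turns expansions into sequences of expansions. By the observation on cones, it therefore preserves goodness. So we may also assume that $Y$ is a flag complex, that is, pairwise adjacent vertices span a simplex.

Let $Y_1$ consist of the 2-skeleton of $Y$ and those tetrahedra which were added together with a triangle in an expansion. Then $Y_1$ is built by expansions alone and is contractible. Label the vertices by elements of $\{1,\dots,N\}$, where $N\ge4$. Obtain $F_0$ from $Y$, and $F_1$ from $Y_1$, by adding all subsets with at most three elements. Then
$$|F_0|/|F_1|=|Y|/|Y_1|\simeq Y.$$
The stated property holds for $F_0$ because $Y$ is a flag complex. It holds for $F_1$ because the contractible complex $Y_1$ has dimension at most three and so cannot contain the boundary of a 4-simplex. □

**Proof of Theorem 3.6.** We first prescribe $\Omega$, $\varphi$ and $V$, and then find data which produce them.

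(i) *The weights.* In $\{\gamma\in\operatorname{int}K^*:k^T\gamma=1\}$ choose a convex polygon $\Omega$ with vertices $a_1,a_1',\dots,a_N,a_N'$ in cyclic order. Let $\mathrm{Aff}$ be the three-dimensional space of affine functions on $\Omega$, with the maximum norm.

For every vertex $a$, choose $\ell_a\in\mathrm{Aff}$ which is nonnegative and vanishes only at $a$. Put $D_a=\{\ell_a\le2\}$. After scaling the functions $\ell_a$, these sets are disjoint triangles, small enough for the following to hold with some $c\in(0,1)$ and $R_0\ge1$.

- **(A)** Give four vertices alternating signs $\sigma_a=\pm1$ in cyclic order. For every $w\in\mathrm{Aff}$, one of them satisfies $\sigma_aw\le-c\|w\|$ on $D_a$.
- **(B)** Give three vertices arbitrary signs $\sigma_a$. Some $w\in\mathrm{Aff}$ with $\|w\|\le R_0$ satisfies $\sigma_aw\ge1$ on all three triangles.

For (A), the diagonals of the quadrilateral cross, so a combination of the four numbers $\sigma_aw(a)$ with positive coefficients vanishes. One of them is negative unless $w=0$, and compactness of the unit sphere gives the uniform statement. For (B), interpolate the values $2\sigma_a$.

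Write $\ell_i=\ell_{a_i}$ and $D_i=D_{a_i}$, and put
$$D_0=\{\ell_i\ge2\text{ for all }i\},\qquad R=2R_0/c,\qquad\varphi=\min_i\min\{3,\ 2\ell_i,\ \ell_i+1,\ 2\ell_{a_i'}+2c\}.$$
Then $\varphi\ge0$, its zeros are $a_1,\dots,a_N$, and $\varphi(a_i')=2c$.

(ii) *The data.* Let $J$ run through the four-element subsets of $\{1,\dots,N\}$ which do not belong to $F_1$. Give the elements $j\in J$ alternating signs $\sigma_{J,j}$. Let $\theta_J$ be affine on $[0,1]$ and on $[1,2]$, with
$$\theta_J(0)=\begin{cases}0&\text{if }J\in F_0,\\1&\text{if }J\notin F_0,\end{cases}\qquad\theta_J(1)=1,\qquad\theta_J(2)=-R.$$
For $\gamma\in D_j$ with $j\in J$, put
$$V_J(\gamma)=\{y\in[-R,R]:\ \sigma_{J,j}\,y\ge\theta_J(\ell_j(\gamma))\}.$$
Elsewhere put $V_J(\gamma)=[-R,R]$. Finally, let
$$V(\gamma)=\{\varphi(\gamma)\}\times\prod_JV_J(\gamma)\subset\mathbb R^m.$$

A region on which one affine piece of $\varphi$ attains the minimum is a set $\{\ell_i\le1\}$, a set $\{1\le\ell_i\le2\}$, or a polygon in $D_0$. Over each region, the graph of $V$ is a polytope. Hence the convex hull $W$ of the whole graph is a polytope.

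By concavity, $v_1\le\varphi(\gamma)$ for $(\gamma,v)\in W$. If equality holds, the point is a convex combination of points of the graph over a single region, so $v\in V(\gamma)$. Write the cone generated by $W$ as $\{(\gamma,v):A^Tv\le C^T\gamma\}$, and take $b=(1,0,\dots,0)^T$. These data have exactly the prescribed $\Omega$, $\varphi$ and $V$. By scalar duality, (P) is solvable.

Restrict the rows of $U$ to $\Omega$, obtaining $u\in\mathrm{Aff}$ and a family $w=(w_J)$ in $\mathrm{Aff}$. Call $\gamma$ a *contact* of $(u,w)$ if $u(\gamma)=\varphi(\gamma)$ and $w_J(\gamma)\in V_J(\gamma)$ for all $J$. By Proposition 3.2, $\mathcal S$ is the product of a vector space and the closed set $\mathcal R$ of pairs having a contact.

(iii) *Bounding $w$.* For $j\in J$, use (B) to choose $w_{J,j}$ with $\|w_{J,j}\|\le R_0$ and $\sigma_{J,i}w_{J,j}\ge1$ on $D_i$ for all $i\in J\setminus\{j\}$. Then
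$$w_{J,j}(\gamma)\in V_J(\gamma)\quad\text{for }\gamma\notin D_j.\tag{6}$$
By (A), the open sets
$$O_0=\{f:\|f\|<R\},\qquad O_j=\{f:\ \sigma_{J,j}f<-R_0\text{ on }D_j\}\quad(j\in J)$$
cover $\mathrm{Aff}$. With a subordinate partition of unity, define
$$r_J(f)=\rho_0(f)f+\sum_{j\in J}\rho_j(f)w_{J,j}.$$
Then $\|r_J(f)\|\le R$. If $f\in O_j$ and $f(\gamma)\in V_J(\gamma)$, then $w_{J,j}(\gamma)\in V_J(\gamma)$. Outside $D_j$ this is (6), and on $D_j$ it follows from $\sigma_{J,j}f<-R_0\le\sigma_{J,j}w_{J,j}$.

The linear homotopy from $(w_J)$ to $(r_J(w_J))$ therefore preserves all contacts. It also preserves the compact convex set $\mathcal B=\{w:\|w_J\|\le R\text{ for all }J\}$. Thus
$$\mathcal S\simeq\mathcal R':=\mathcal R\cap(\mathrm{Aff}\times\mathcal B).$$

(iv) *A closed covering.* Put $\mu(u)=\min_{D_0}(\varphi-u)$. The set $\mathcal R'$ is covered by
$$\mathcal R_0=\{(u,w)\in\mathcal R':\mu(u)\le0\},\qquad\mathcal R_i=\{(u,w)\in\mathcal R':\mu(u)\ge0,\ \text{there is a contact in }D_i\},$$
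where $1\le i\le N$. For nonempty $I\subset\{0,\dots,N\}$, let $\mathcal R_I(u)$ be the set of $w$ with $(u,w)\in\mathcal R_i$ for all $i\in I$. We show that every nonempty $\mathcal R_I(u)$ is contractible, and we determine when it is nonempty.

*(a) Let $0\notin I$ and $I\in F_1$.* No $J$ is contained in $I$. Choosing $j\in J\setminus I$ for each $J$ and using (6), we find $w^I\in\mathcal B$ with $w^I_J(\gamma)\in V_J(\gamma)$ for all $J$ and all $\gamma\in\bigcup_{i\in I}D_i$. So $\mathcal R_I(u)$ is empty or star-shaped with centre $w^I$. Since each $D_i$ meets $D_0$, the intermediate value theorem shows that it is nonempty exactly when
$$\mu(u)\ge0\quad\text{and}\quad\max_{D_i}(u-\varphi)\ge0\quad(i\in I).\tag{7}$$

*(b) Let $0\notin I$ and $I\notin F_1$.* We claim that $\mathcal R_I(u)\neq\emptyset$ exactly when $u=0$ and $I\in F_0$.

Suppose that $w\in\mathcal R_I(u)$, with contacts $\gamma_i\in D_i$. Take $i<j$ in $I$, and apply (A) to $u$ and the vertices $a_i,a_i',a_j,a_j'$ with signs $+,-,+,-$. We have $u(\gamma_i),u(\gamma_j)\ge0$ and $u(a_i'),u(a_j')\le2c$. Hence $\|u\|\le2$. Every contact $\gamma_i$ therefore satisfies $\varphi(\gamma_i)\le2$, that is, $\ell_i(\gamma_i)\le1$.

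By Lemma 3.7, $I$ contains at least one of the sets $J$. For each such $J$,
$$\sigma_{J,j}w_J(\gamma_j)\ge\theta_J(\ell_j(\gamma_j))\ge0\qquad(j\in J).$$
Property (A) forces $w_J=0$, so all four values of $\theta_J$ vanish. This means that $J\in F_0$ and $\gamma_j=a_j$ for $j\in J$. It follows that $u=0$. All four-element subsets of $I$ belong to $F_0$, so $I\in F_0$.

Conversely, let $u=0$ and $I\in F_0$. The only possible contact in $D_i$ is $a_i$, so $\mathcal R_I(0)$ is convex. It contains the family given by $w_J=0$ if $J\subset I$, and by $w_J=w_{J,j}$ with some $j\in J\setminus I$ otherwise.

*(c) Let $I=\{0\}$ and $\mu(u)\le0$.* If $u=\varphi$ somewhere in $D_0$, then $\mathcal R_I(u)=\mathcal B$. Otherwise $u>\varphi$ on $D_0$, and the convex set $\{u\le\varphi\}$ is contained in one triangle $D_i$. If that set is nonempty, $\mathcal R_I(u)$ is star-shaped with centre $w^{\{i\}}$. Thus $\mathcal R_{\{0\}}(u)$ is nonempty exactly when
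$$\mu(u)\le0\le\max_\Omega(\varphi-u).\tag{8}$$

*(d) Let $0\in I\neq\{0\}$.* Then $\mathcal R_I(u)=\mathcal R_{I\setminus\{0\}}(u)$ if $\mu(u)=0$, and it is empty otherwise.

(v) *The homotopy type.* Let $\lambda$ range over the simplex with vertices $e_0,\dots,e_N$. Consider the closed semialgebraic set
$$\mathcal T=\{(u,w,\lambda):\ w\in\mathcal R_{\operatorname{supp}\lambda}(u)\}$$
and its projection $\mathcal M$ to the variables $(u,\lambda)$. The maps $\mathcal T\to\mathcal R'$ and $\mathcal T\to\mathcal M$ are proper. The fibres of the first are simplices, and those of the second are contractible by (iv). Hence $\mathcal R'\simeq\mathcal M$ by (T2).

Let $\mathcal M_1$ be the part of $\mathcal M$ where $\operatorname{supp}\lambda\setminus\{0\}\in F_1$. Since $\mu(0)>0$, cases (a), (b) and (d) give
$$\mathcal M=\mathcal M_1\cup(\{0\}\times|F_0|),\qquad\mathcal M_1\cap(\{0\}\times|F_0|)=\{0\}\times|F_1|.$$

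The space $\mathcal M_1$ is contractible. To see this, first add the constant $t\mu(u)$ to $u$, for $0\le t\le1$. This preserves (7) and (8) and ends in $\{\mu=0\}$. Next move $\lambda$ linearly to $e_0$, as (d) permits. What remains is $\{\mu=0\}$, which is homeomorphic to $\mathrm{Aff}$ modulo constants, hence to $\mathbb R^2$.

Since $\mathcal M$ is obtained from $\mathcal M_1$ by attaching cells, we conclude that
$$\mathcal S\simeq\mathcal M\simeq\mathcal M/\mathcal M_1\cong|F_0|/|F_1|\simeq Y.\qquad\square$$

Together with (T1), Theorems 3.5 and 3.6 give the complete picture.

**Theorem 3.8. Homotopy types of dual solution sets.** *Fix a closed convex pointed semialgebraic cone $K\subset\mathbb R^p$ with nonempty interior, and consider all solvable problems* (P) *ordered by $K$.*

*(i) If $p\le2$, every dual solution set is contractible.*

*(ii) If $p\ge3$, a space is homotopy equivalent to a dual solution set if and only if it is homotopy equivalent to a finite 2-connected complex.*

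For instance, with $K=\mathbb R^3_+$ every finitely generated abelian group occurs as $\pi_3(\mathcal S)$, whereas $\pi_1(\mathcal S)$ and $\pi_2(\mathcal S)$ always vanish. The problems constructed for Theorem 3.6 have unbounded feasible sets. We do not claim that all types occur for bounded ones, but Section 4.2 shows that holes do.

## 4. Examples

### 4.1. A bicriteria example

Take the problem of [8], Section 4.1, in which $(x_1,x_2)$ is minimized with respect to $\mathbb R^2_+$, subject to $x_1+x_2=1$ and $x\ge0$. Here $U=(u_1,u_2)$ and $V(\gamma)=\{\min(\gamma_1,\gamma_2)\}$. Proposition 3.2 gives
$$\mathcal S=\{u_1+u_2=1\}\ \cup\ \{u_1+u_2<1,\ \max(u_1,u_2)>0\}\ \cup\ \{u_1+u_2>1,\ \min(u_1,u_2)<0\}.$$
This set is not convex, and it is not locally closed at $(1,0)$. It is contractible, in accordance with Theorem 3.5. The set $\mathcal S_{\rm vec}$ is just the segment from $(1,0)$ to $(0,1)$.

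### 4.2. A hole with twenty variables

Let $K=\mathbb R^3_+$. Up to scaling, write weights as $\gamma=(2+s,2+t,1)^T$, so that vectors of $\mathbb R^3$ correspond to affine functions of $(s,t)$. With $\sigma=1-|s|$ and $\tau=1-|t|$, put
$$h_1=\min\{6\sigma,\ 2\sigma-|t|,\ 4\tau\},\qquad h_2=\min\{6\tau,\ 2\tau-|s|,\ 4\sigma\},\qquad h_3=1-|s|-|t|.$$
These are minima of 8, 8 and 4 affine functions. Let the corresponding twenty vectors be the columns of $C$, and require the variables in each of the three groups to sum to one. Then $m=3$, the feasible set is a product of three simplices, and $V(\gamma)=\{h(\gamma)\}$ with $h=(h_1,h_2,h_3)^T$. We show that $\pi_3(\mathcal S)\neq0$.

Let $a_1,\dots,a_4$ be the vertices $(1,0),(0,1),(-1,0),(0,-1)$ of the square $\{h_3\ge0\}$. On this square, $h_1\ge\min\{\sigma,\tau\}$. Hence the four vertices are the only zeros of $h$. Near $a_1$ and $a_3$ we have
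$$h_2-h_1=\max\{-2\sigma,\ 2\sigma+|t|\}\ge0,$$
with equality only at the vertex. Near $a_2$ and $a_4$ the opposite inequality holds, again with equality only at the vertex.

Choose an interior point $o$ of the square near which $h$ is affine, and put $a_j(r)=o+r(a_j-o)$. For $r_0<1$ close to one, let $D_j$ be the closed disc with centre $a_j$ and radius $(1-r_0)\|a_j-o\|$.

Let $\mathcal S_j$ be the closed set of matrices which agree with $h$ at some point of $D_j$. Let $\mathcal S_0$ be the closed set of matrices which agree with $h$ at some weight in $\mathbb R^3_+\setminus\{0\}$ outside the interiors of the discs. Here $h$ is extended homogeneously; it has no zero with $\gamma_3=0$. These five sets cover $\mathcal S$.

They have no common point. Indeed, if $U\in\mathcal S_1\cap\dots\cap\mathcal S_4$, the difference of its first two rows has weakly alternating signs at the vertices of a convex quadrilateral. It therefore vanishes at all four of them. The points of agreement are then $a_1,\dots,a_4$, whence $U=0\notin\mathcal S_0$.

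Let $\Delta^d$ be the standard simplex. Normalizing the vector $(\operatorname{dist}(U,\mathcal S_j))_{j=0}^4$ to have sum one, we obtain a map $\kappa:\mathcal S\to\partial\Delta^4$.

For $0<r\le1$, let $U_j(r)$ agree with $h$ at the three points $a_i(r)$, $i\ne j$. Put
$$f(\lambda,r)=\sum_{j=1}^4\lambda_jU_j(r),\qquad\lambda\in\partial\Delta^3.$$
If $\lambda_j=0$, this matrix agrees with $h$ at $a_j(r)$, so it is a dual solution. The map $f$ equals $0$ at $r=1$ and is constant for small $r$. Thus it defines a map from the suspension of $\partial\Delta^3$ into $\mathcal S$.

Identify this suspension with $\partial\Delta^4$ so that its five facets are the sets $\{\lambda_j=0,\ r\ge r_0\}$, $j=1,\dots,4$, and $\{r\le r_0\}$. The map $f$ sends them into $\mathcal S_1,\dots,\mathcal S_4$ and $\mathcal S_0$, respectively. So $\kappa\circ f$ maps each facet into itself and is homotopic to the identity. Therefore $f$ is a 3-sphere of dual solutions which cannot be contracted in $\mathcal S$.

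If the third equation is omitted, the weights are restricted to the square and $V(\gamma)=\{(h_1,h_2)^T\}$. The same argument applies, with all weights taken in the square. Hence holes already occur for $p=3$ and $m=2$, and neither dimension bound in Theorem 3.5 can be raised.
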